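# Sharp rates of asymptotic regularity for the Halpern-type Bregman proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type Bregman proximal point algorithm with constant step size and nonincreasing anchoring weights $\alpha_n$, for maximally monotone operators with a zero. In every infinite-dimensional $L^p$-space with $1<p<\infty$, $p\neq2$, and for the Bregman functions $\|\cdot\|^p/p$ and $\|\cdot\|^2/2$, we show that a rate of asymptotic regularity which is uniform in the operator exists if, and only if, $\alpha_n\to0$ and $\alpha_{n+\lfloor1/\alpha_n\rfloor}/\alpha_n\to1$. In particular, the weights $1/(n+1)$, which give the optimal order in Hilbert spaces, admit no uniform rate at all. In the same setting we determine the exact worst-case order of the residual for the weights $(n+1)^{-\theta}$, the best exponent attainable by nonincreasing weights, and the best order when the number of steps is fixed in advance. The sufficiency part holds, with an explicit rate, for general uniformly Fréchet differentiable and totally convex Bregman functions.

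**Keywords:** Halpern iteration, Bregman distances, maximal monotone operators, asymptotic regularity, lower bounds, proof mining

**MSC2010 Classification:** 47J25, 47H05, 65J15, 03F10.

## 1. Introduction

The iteration $x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1}$ of Halpern [12] is a basic method for approximating fixed points of a nonexpansive map $T$. Lions [18] proved its convergence in Hilbert spaces under a condition which forces the weights $\alpha_n$ to vary slowly and excludes $\alpha_n=1/(n+1)$. That choice was admitted by Wittmann [25], and it later turned out to be the right one quantitatively. Suitable weights of order $1/n$ give $\|x_n-Tx_n\|=O(1/n)$ (Sabach and Shtern [23], Lieder [17]), and this order is optimal [20]. Applied to resolvents, this yields fast methods for monotone inclusions in Hilbert spaces (see e.g. [10, 11], and [16] for earlier rates).

For a monotone operator from a Banach space to its dual, both the resolvent and the convex combination are formed relative to a Bregman function $f$. The resulting algorithm converges strongly (Kohsaka and Takahashi [14], Suantai, Cho and Cholamjiak [24]), and Pischke and Kohlenbach [21] computed a rate of metastability for it which is uniform in the operator. They obtained a full rate of asymptotic regularity only for step sizes tending to infinity, and they point out in [21, Section 8] that their analysis gives none for general step sizes. This raises the question of whether such a rate exists, and of how much of the Hilbert space theory survives.

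We answer these questions for constant step size and nonincreasing weights. For all Bregman functions considered in [21], there is an explicit uniform rate as soon as

$$\alpha_n\to0\quad\text{and}\quad\alpha_{n+\lfloor1/\alpha_n\rfloor}/\alpha_n\to1,\tag{S}$$

which is an averaged form of Lions' condition. Our main result, Theorem 6.1, shows that (S) is also *necessary* in every infinite-dimensional $L^p$-space, $1<p<\infty$, $p\ne2$, for $f=\|\cdot\|^p/p$ and for $f=\|\cdot\|^2/2$. For $\alpha_n=1/(n+1)$, the worst-case residual after $n$ steps is even bounded below by a positive constant. So metastability cannot be upgraded to a uniform rate here, and Wittmann's improvement of Lions' theorem has no counterpart for uniform rates.

The theorem also gives exact orders. For example, if $1<p<2$ and $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, the worst-case distance between $x_n$ and its resolvent is of order

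$$n^{-\min\{\theta,1-\theta\}}.$$

No nonincreasing sequence of weights achieves $o(n^{-1/2})$, and nonincreasing weights tuned to a given number $N$ of steps achieve exactly the order $(\log N)/N$. The same orders occur in Hilbert space for certain strongly convex $f$ with Lipschitz gradient and condition number arbitrarily close to $1$. As a complement, we show that several anchors restore the order $1/N$ for the dual residual in all these cases.

The upper bounds come from comparing the iterates with a Tikhonov-regularized solution. This device goes back to [12, 18]; see [2] for Banach spaces, [1] for mirror descent and [9] for a recent account. The new part of the paper is the lower bound. A change in the weights can excite a slow oscillation of the iterates. Since $\nabla f$ is nonlinear, this oscillation has higher harmonics, and a monotone operator can use them to speed it up until it moves by a fixed amount in a single step. We show that this can be done while retaining a fixed fraction of its energy.

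The transfer of energy between harmonics by a lossless nonlinear element is familiar from circuit theory [19]. We also borrow from performance estimation [22] the practice of prescribing an orbit and then extending it to an operator, and orbits which follow a curve on a sphere appear in Hundal's example [13]. Last-iterate rates for Bregman methods under second-order conditions are studied in [4]. Arbitrarily slow last iterates of optimistic learning algorithms in matrix games were found in [7], by a different mechanism.

## 2. Preliminaries

### 2.1. Bregman distances and resolvents

As in [21], let $X$ be a real reflexive Banach space and let $f:X\to\mathbb R$ be a supercoercive Legendre function which, on bounded sets, is bounded, uniformly Fréchet differentiable and totally convex. Then $\nabla f$ is a bijection with inverse $\nabla f^*$. The Bregman distance $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla fy\rangle$ satisfies

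$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle x-y,\nabla fz-\nabla fy\rangle\tag{2.1}$$

and, for convex combinations,

$$D_f\Big(z,\nabla f^*\sum_it_i\nabla fx_i\Big)\le\sum_it_iD_f(z,x_i).\tag{2.2}$$

We use three moduli from [21, Section 3]. For $\|x\|\le b$ they satisfy:

- $\|\nabla fx\|\le C_f(b)$;
- $D_f(x,y)\le K$ implies $\|y\|\le o(K,b)$;
- $\|y\|\le b$ and $D_f(x,y)<\rho(\varepsilon,b)$ imply $\|x-y\|<\varepsilon$.

For a maximally monotone $A:X\to2^{X^*}$ and $r>0$, the resolvent $\mathrm{Res}^f_r=(\nabla f+rA)^{-1}\circ\nabla f$ is total and single-valued, and

$$D_f(z,\mathrm{Res}^f_rx)\le D_f(z,x)\quad\text{for }z\in A^{-1}0\tag{2.3}$$

(see [5, 6]). Given $u,x_0\in X$, $r_n>0$ and $\alpha_n\in(0,1]$, the Halpern-type proximal point algorithm is

$$y_n:=\mathrm{Res}^f_{r_n}x_n,\qquad x_{n+1}:=\nabla f^*\big(\alpha_{n+1}\nabla fu+(1-\alpha_{n+1})\nabla fy_n\big).\tag{$*$}$$

We always put $\alpha_0:=1$.

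### 2.2. The model cases and their worst-case residuals

The lower bounds concern an infinite-dimensional real space $X=L^p(\mu)$, $1<p<\infty$, in one of the following *model cases*:

- (I) $p\neq2$ and $f=\|\cdot\|^p/p$;
- (II) $p\ne2$ and $f=\|\cdot\|^2/2$;
- (III) $p=2$ and $f(x)=\frac12\|x\|^2+\frac{\varepsilon_0}2\|x^+\|^2$ for some $\varepsilon_0>0$.

With primes denoting conjugate exponents, put

$$q:=\max\{p,2\},\qquad s:=\max\{p',2\},\qquad\gamma:=q'/s=\min\{2/p',p'/2\}.$$

On every bounded set there is a $c>0$ with

$$D_f(x,y)\ge c\|x-y\|^q,\qquad D_f(x,y)\ge c\|\nabla fx-\nabla fy\|^s.\tag{2.4}$$

This is clear in case (III). In the other cases it follows from the inequalities of Xu and Roach [26] for $f$ and $f^*$. Since $D_f(x,y)\le\langle x-y,\nabla fx-\nabla fy\rangle$, we also have, on bounded sets,

$$\|x-y\|\le C\|\nabla fx-\nabla fy\|^{1/(q-1)}.\tag{2.5}$$

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on the model case and may change from line to line.

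**Definition 2.1.** A *schedule* is a sequence $1=\alpha_0\ge\alpha_1\ge\dots>0$. Its worst-case primal and dual residuals are

$$R_n(\alpha):=\sup\|x_n-y_n\|,\qquad R_n^*(\alpha):=\sup\|\nabla fx_n-\nabla fy_n\|.$$

Here $(*)$ is run with $r_n=1$ and $x_0=u$. The suprema range over all $u$ in the closed unit ball and all maximally monotone $A$ with a zero in that ball.

Thus a uniform rate of asymptotic regularity for these data exists exactly if $R_n(\alpha)\to0$. Note that $\nabla fx_n-\nabla fy_n\in Ay_n$. Any other constant step size gives the same suprema, as one sees by rescaling $A$. For a schedule we write

$$\ell(n):=n+\lfloor1/\alpha_n\rfloor,\qquad\delta_n:=1-\alpha_{\ell(n)}/\alpha_n,$$

so that (S) says $\alpha_n\to0$ and $\delta_n\to0$.

## 3. A rate of asymptotic regularity for slowly varying weights

We begin with the comparison between one step of $(*)$ and a regularized solution.

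**Lemma 3.1.** *Let $u,y'\in X$, $\alpha\in(0,1]$ and $r,\lambda>0$. Put $y:=\mathrm{Res}^f_r\nabla f^*(\alpha\nabla fu+(1-\alpha)\nabla fy')$ and $z:=\mathrm{Res}^f_{1/\lambda}u$. Then*

$$D_f(z,y)+\alpha D_f(y,z)+(1-\alpha)D_f(y,y')\le(1-\alpha)D_f(z,y')+(\alpha-\lambda r)\langle y-z,\nabla fu-\nabla fz\rangle.$$

*Proof.* As $\lambda(\nabla fu-\nabla fz)\in Az$, monotonicity gives

$$\big\langle y-z,\ (1-\alpha)(\nabla fy'-\nabla fy)-\alpha(\nabla fy-\nabla fz)+(\alpha-\lambda r)(\nabla fu-\nabla fz)\big\rangle\ge0.$$

Now apply (2.1) to the first two terms. □

For $0\le k\le n$ let $\pi_{k,n}:=\alpha_k\prod_{j=k+1}^n(1-\alpha_j)$. Then

$$\sum_{k\le m}\pi_{k,n}=\prod_{j=m+1}^n(1-\alpha_j)\qquad(m\le n),\tag{3.1}$$

so these weights sum to $1$. For $t\geq1$ define

$$\Theta_n(t):=\pi_{0,n}+\sum_{k=1}^n\pi_{k,n}\Big|1-\frac{\alpha_nr_k}{\alpha_kr_n}\Big|^t.$$

**Theorem 3.2.** *Let $z_*\in A^{-1}0$ and let $K>0$ bound $\|z_*\|$, $D_f(z_*,u)$ and $D_f(z_*,x_0)$. Put $b:=o(K,K)$ and $B:=4bC_f(b)$. Then $(*)$ satisfies, for all $n\ge1$,*

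$$D_f(y_n,x_n)\le B(\alpha_n+\Theta_n(1)).\tag{3.2}$$

*In the model cases, every schedule satisfies*

$$R_n(\alpha)\le C\big(\alpha_n^{1/(q-1)}+\Theta_n(q')^{1/q}\big),\qquad R^*_n(\alpha)\le C\big(\alpha_n+\Theta_n(q')^{1/s}\big).\tag{3.3}$$

*Proof.* Fix $n$ and let $\lambda:=\alpha_n/r_n$ and $z:=\mathrm{Res}^f_{1/\lambda}u$. By (2.2) and (2.3), the points $u,z,x_k,y_k$ have norm at most $b$. Hence $B$ bounds their mutual Bregman distances as well as $|\langle y_k-z,\nabla fu-\nabla fz\rangle|$. Iterating Lemma 3.1 over $k=1,\dots,n$ yields

$$(1-\alpha_n)D_f(y_n,y_{n-1})\le B\Theta_n(1).$$

By (2.2), $D_f(y_n,x_n)\le\alpha_nD_f(y_n,u)+(1-\alpha_n)D_f(y_n,y_{n-1})$, which proves (3.2).

In the model cases with $r_k=1$, Young's inequality and (2.4) give

$$(\alpha_k-\lambda)\langle y_k-z,\nabla fu-\nabla fz\rangle\le\alpha_kD_f(y_k,z)+C\alpha_k(1-\alpha_n/\alpha_k)^{q'}.$$

The same iteration now yields $(1-\alpha_n)D_f(y_n,y_{n-1})\le C\Theta_n(q')$. Moreover, by $(*)$ and (2.5),

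$$\|\nabla fx_n-\nabla fy_{n-1}\|\le C\alpha_n,\qquad\|x_n-y_{n-1}\|\le C\alpha_n^{1/(q-1)}.\tag{3.4}$$

So (3.3) follows from (2.4) if $\alpha_n\le1/2$, and from boundedness otherwise. □

**Lemma 3.3.** *Let $(\alpha_n)$ be a schedule and let $(r_n)$ be constant.*

1. *If $\delta_m\le\eta\le1/2$ for all $m\ge m_0$, then $\Theta_n(1)\le e^{-J/4}+J\eta$ for all $J\ge1$ and $n\ge\ell^{(J)}(m_0)$.*
2. *If $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, then $\Theta_n(t)\le2(n\alpha_n)^{-t}$ for $1\le t\le2$ and $n\geq1$.*

*Proof.* (1) Let $m\ge m_0$ be maximal with $\ell^{(J)}(m)\le n$. For $m<k\le n$ we have $\alpha_n/\alpha_k\ge(1-\eta)^J\ge1-J\eta$. For $k\ge m_0$, the sum of the $\alpha_j$ over $k<j\le\ell(k)$ is at least $1/4$. So by (3.1) the indices $k\le m$ have total weight at most $e^{-J/4}$.

(2) We have $1-\alpha_n/\alpha_k\le(n-k)/n$, and hence $\Theta_n(t)\le n^{-t}\sum_{k=0}^n\pi_{k,n}(n-k)^t$. By (3.1), the indices with $n-k\ge j$ have total weight at most $(1-\alpha_n)^j$. Thus $\sum_k\pi_{k,n}(n-k)^2\le2\alpha_n^{-2}$, and Jensen's inequality gives the claim. □

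Combining (3.2) with the first part gives an explicit rate.

**Corollary 3.4.** *In the general setting of Theorem 3.2, let $r_n=r$ and let $(\alpha_n)$ be a schedule satisfying (S). Let $\sigma$ be such that $\alpha_n,\delta_n\le\varepsilon$ for all $n\ge\sigma(\varepsilon)$. Given $\varepsilon>0$, put $\eta:=\min\{1,\rho(\varepsilon,b)/4B\}$ and $J:=\lceil4\log(1/\eta)\rceil+1$. Then*

$$\forall n\ge\ell^{(J)}(\sigma(\eta/2J))\ \big(\|x_n-\mathrm{Res}^f_rx_n\|<\varepsilon\big).$$

*Remark 3.5.* The parameter of the resolvent is immaterial for the existence of a uniform rate. Indeed, for $y=\mathrm{Res}^f_rx$ and $y'=\mathrm{Res}^f_tx$, monotonicity gives $D_f(y,y')\le(t/r-1)\langle y-y',\nabla fx-\nabla fy\rangle$.

## 4. Almost monotone orbits which accelerate

In Sections 4 to 6 we work in the model cases. Let $\varphi(t):=|t|^p/p$ in cases (I) and (II), let $\varphi(t):=(t^2+\varepsilon_0(t^+)^2)/2$ in case (III), and put $\psi:=\varphi'$. Then $\psi$ is an increasing homeomorphism of $\mathbb R$ which is positively homogeneous of degree $p-1$ and *not affine on $[-1,1]$*. We write $\psi(w)$ for $\psi\circ w$.

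The construction uses two curves. The curve $V$ lies on a Hilbert sphere, and running through it with increasing speed violates monotonicity by an amount proportional to $-h\Gamma'(h)$. The curve $U$ uses the nonlinearity of $\psi$ to cancel this defect.

**Lemma 4.1.** *There are a separable real Hilbert space $H$, a finite measure space $\Omega_2$ and smooth curves $V:\mathbb R\to H$ and $U,U^\sharp:\mathbb R\to L^\infty(\Omega_2)$, bounded together with each of their derivatives, with the following properties.*

1. *The function $\Gamma(h):=\langle V(\tau),V(\tau+h)\rangle$ does not depend on $\tau$. It is an even Schwartz function with $\Gamma(0)=1$ and $1-\Gamma(h)\ge c_1\min\{1,h^2\}$ for some $c_1>0$.*
2. *The function $\widehat\Gamma(h):=\langle U(\tau),\psi(U(\tau+h))\rangle=\langle U(\tau),U^\sharp(\tau+h)\rangle$ does not depend on $\tau$. It is a Schwartz function with $\widehat\Gamma'(0)=0$.*
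3. *$\widehat\Gamma'(h)+\widehat\Gamma'(-h)=-h\Gamma'(h)$ for all $h$.*
4. *The functions $U(\tau)$ are pairwise distinct and have the same distribution.*

*Proof.* Denote the average over $x\in[0,2\pi]$ by $\mathrm{av}$. The even continuous function $\psi(\cos x)$ is not an affine function of $\cos x$. Hence $\mathrm{av}(\psi(\cos x)\cos kx)\ne0$ for some integer $k\ge2$. For a small $t\neq0$ of the appropriate sign, $W(x):=\cos x+t\sin kx$ therefore satisfies

$$\lambda:=t\,\mathrm{av}\big(\psi(W(x))\cos kx\big)>0.$$

The function $d(h):=\mathrm{av}\big(W(x-h)\psi(W(x))\big)$ is a linear combination of $\cos h,\sin h,\cos kh,\sin kh$, in which $\sin kh$ has the coefficient $-\lambda$. Since $d'(0)=-\mathrm{av}\big((\varphi\circ W)'\big)=0$, the coefficient of $\sin h$ is $k\lambda$. Thus

$$d'(h)+d'(-h)=2k\lambda(\cos h-\cos kh).$$

Choose a smooth $\zeta\ge0$ supported in $[1,2]$ with $\int\omega\zeta(\omega)\,d\omega=1/\log k$. Give $\Omega_2:=[1,2]\times[0,2\pi]$ the measure $(4\pi k\lambda)^{-1}\zeta(\omega)\,d\omega\,dx$. Let $W^\sharp$ be the part of the Fourier series of $\psi(W)$ with frequencies $\pm1,\pm k$, and put

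$$U(\tau)(\omega,x):=W(x+\omega\tau),\qquad U^\sharp(\tau)(\omega,x):=W^\sharp(x+\omega\tau).$$

Then $\widehat\Gamma(h)=(2k\lambda)^{-1}\int d(\omega h)\zeta(\omega)\,d\omega$. This gives (2), and (4) is clear. Further,

$$\widehat\Gamma'(h)+\widehat\Gamma'(-h)=\int(\cos\omega h-\cos k\omega h)\,\omega\zeta(\omega)\,d\omega.\tag{4.1}$$

The density $S(y):=y^{-1}\int_{y/k}^y\omega\zeta(\omega)\,d\omega$ is smooth, nonnegative and supported in $[1,2k]$. Let $H$ be $L^2(S(y)\,dy;\mathbb C)$, viewed as a real space, and let $V(\tau)(y):=e^{iy\tau}$. Then

$$\Gamma(h)=\int\cos(yh)S(y)\,dy=\int\omega\zeta(\omega)\int_\omega^{k\omega}\frac{\cos yh}{y}\,dy\,d\omega.$$

So $\Gamma$ is an even Schwartz function with $\Gamma(0)=1$, $\Gamma''(0)<0$ and $\Gamma(h)<1$ for $h\neq0$, which gives (1). Differentiating the last expression shows that $-h\Gamma'(h)$ equals (4.1). □

The next result is the core of the paper. It provides a sequence which starts at rest and whose $L$-th step has a size bounded below independently of $L$, while its monotonicity defect is no larger than that of a motion on the time scale $L$. The parameter $E$ plays the role of an energy. The multipliers $\lambda_n$ are needed only in case (II).

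**Proposition 4.2.** *Let $K\ge1$. There are a measure space $\Omega$ and constants $c,C,E_0>0$ and $L_0\ge4$, depending only on $\psi$ and $K$, with the following property. For every integer $L\ge L_0$, every $E\in(0,E_0]$ and all $\alpha_1,\dots,\alpha_L\in[0,1/L]$ there are $w_0,\dots,w_L\in L^p(\Omega)$ such that, with $w_0^*:=0$ and*

$$w_n^*:=\alpha_n\psi(w_0)+(1-\alpha_n)\psi(w_{n-1})-\psi(w_n),\qquad\nu_n:=\langle w_n,\psi(w_n)\rangle,$$

*we have*

$$\langle w_0,w_n^*\rangle=0,\qquad1\le\nu_n\le2,\qquad\nu_n\le\nu_{n-1}+CE/L.\tag{4.2}$$

*Moreover, whenever $\lambda_0,\dots,\lambda_L\in[1/K,K]$ satisfy $|\lambda_n-\lambda_{n-1}|\le K(1/L+|\nu_n-\nu_{n-1}|)$, we have*

$$\langle\lambda_nw_n-\lambda_mw_m,w_n^*-w_m^*\rangle\ge-CE\frac{(n-m)^2}{L^3}\qquad(0\le m<n\le L),\tag{4.3}$$

$$\|\lambda_Lw_L-\lambda_{L-1}w_{L-1}\|_p\ge cE^{1/q},\qquad\|\psi(w_L)-\psi(w_{L-1})\|_{p'}\ge cE^{1/s}.\tag{4.4}$$

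The proof is given in the appendix.

## 5. Lower bounds for the residuals

Fix a schedule. Let $Y$ be any $L^p$-space, with $f$ given by the same formula as on $X$. For $u,y_0,\dots,y_N\in Y$, define $x_0:=u$, define $x_1,\dots,x_N$ by the second formula in $(*)$, and put $y_n^*:=\nabla fx_n-\nabla fy_n$. We call $(u,z,y_0,\dots,y_N)$ an *orbit* if the set

$$\{(y_n,y_n^*)\mid n\le N\}\cup\{(z,0)\}$$

is monotone.

**Lemma 5.1.** *Every orbit with $\|u\|,\|z\|\le K$ satisfies $R_N(\alpha)\ge c_K\|x_N-y_N\|$ and $R_N^*(\alpha)\ge c_K\|y_N^*\|$, where $c_K>0$ depends only on $K$ and $p$. These bounds are already witnessed in some $\ell_p^d$.*

*Proof.* Let $g,g'$ range over the functions $u,z,x_n,y_n$. Each $\nabla fg$ is a multiple of $\psi(g)$, with a factor determined by $\|g\|$. Regard these factors as fixed, and consider the finitely many numbers

$$\|g\|^p,\quad\langle g,\psi(g')\rangle,\quad\|x_N-y_N\|^p,\quad\|y_N^*\|^{p'},\quad\|\nabla fx_n-\alpha_n\nabla fu-(1-\alpha_n)\nabla fy_{n-1}\|^{p'}.$$

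Each is the integral of a positively $p$-homogeneous function of the values of $u,z,x_n,y_n$. The integral of a function with values in a finite-dimensional space lies in the convex cone generated by its range. By homogeneity, the same numbers are therefore realized by vectors in some $\ell_p^d$, and these vectors again form an orbit.

Choose disjoint sets $B_1,\dots,B_d$ of finite positive $\mu$-measure. The embedding $e_i\mapsto\mu(B_i)^{-1/p}1_{B_i}$ of $\ell^d_p$ into $X$ preserves all the above integrals. Since $\nabla f$ is positively homogeneous, we may also rescale the orbit so that $u$ and $z$ lie in the unit ball. Extend the monotone set to a maximally monotone operator. Then $\mathrm{Res}^f_1x_n=y_n$ for $n\le N$, so the orbit is an initial segment of $(*)$. □

We construct orbits in $Y=\mathbb R\oplus_pL^p(\Omega)$ by prescribing their gradients. With $\nu=\langle w,\psi(w)\rangle$ we have

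$$\nabla f^*(t,\psi(w))=\Lambda(t,\nu)\cdot(\psi^{-1}(t),w),$$

where $\Lambda=1$ in cases (I) and (III), and $\Lambda(t,\nu)=(|t|^{p'}+\nu)^{2/p'-1}$ in case (II). Write $\Phi(t,\nu):=\Lambda(t,\nu)\psi^{-1}(t)$ for the first coordinate. Put $\iota:=0$ if $p\ge2$ and $\iota:=-2$ if $p<2$. For $1\le\nu\le2$,

$$\partial_t\Phi\ge c|t|^{p'-2}\quad(0<|t|\le3),\qquad0\le\partial_\nu\Phi\le C\quad(\iota\le t\le\iota+1).\tag{5.1}$$

This is immediate in cases (I) and (III). In case (II), differentiation gives $\partial_t\Phi\ge\min\{1,p'-1\}\Lambda|t|^{p'-2}$, and $\partial_\nu\Phi$ has the sign of $(2-p')t$.

The first lower bound is elementary and measures the bias caused by the anchor.

**Lemma 5.2.** *Let $0\le m\le N$ and $\lambda:=\min\{\alpha_m,1/(N-m+1)\}$. Then $R_N(\alpha)\ge c\lambda^{1/(q-1)}$ and $R_N^*(\alpha)\ge c\lambda$. In particular, this holds with $\lambda=\alpha_N$.*

*Proof.* Put $e_n:=\max\{\alpha_n,\lambda\}$, $\sigma_0:=0$ and $\sigma_n:=(1-\alpha_n)\sigma_{n-1}+e_n-\alpha_n$. Then $\sigma_n=0$ as long as $\alpha_n\ge\lambda$, and $0\le\sigma_n\le(N-m)\lambda\le1$ for $n\le N$. Fix $w$ with $\langle w,\psi(w)\rangle=1$, let $t_n:=\iota+\sigma_N-\sigma_n$, and put

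$$\nabla fy_n:=(t_n,\psi(w)),\qquad\nabla fu:=(t_0+1,\psi(w)).$$

Then $y_n^*=(e_n,0)$, and $y_n$ has the first coordinate $b_n=\Phi(t_n,1)$.

Let $k<n$. If $\alpha_n\ge\lambda$, then $b_k=b_n$. If $\alpha_k<\lambda$, then $e_k=e_n$. In the remaining case $b_k\ge b_n$ and $e_k\ge e_n$. So we obtain an orbit with $z:=(\min_nb_n,0)$. Finally, $e_N\ge\lambda$, and $\Phi(\iota+e_N,1)-\Phi(\iota,1)\ge ce_N^{1/(q-1)}$ by (5.1). Apply Lemma 5.1. □

The second lower bound shows that a decrease of the weights can produce a large residual much later. One scalar coordinate turns this decrease into a surplus of monotonicity, which pays for the defect in (4.3).

**Theorem 5.3.** *There is an $L_0$, depending only on the model case, with the following property. Let $0\le m<M<N$, suppose that $L:=N-M\ge L_0$ and $\alpha_M\le1/L$, and put*

$$\Delta:=\min\Big\{\alpha_m-\alpha_M,\frac1{N-m}\Big\},\qquad\delta:=L\Delta\prod_{j=m+1}^{M-1}(1-\alpha_j).$$

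*Then $R_N(\alpha)\ge c\,\delta^{1/(q-1)}$ and $R_N^*(\alpha)\ge c\,\delta^\gamma$.*

*Proof.* We have $\delta\le1$ and may assume $\delta>0$. Let $K\geq1$ bound $\Lambda$, $1/\Lambda$ and the Lipschitz constant of $\Lambda$ on $[-3,3]\times[1,2]$, and take $L_0$ from Proposition 4.2.

*Step 1: the scalar coordinate.* Let $d_n:=0$ for $n\le m$ and

$$d_{n+1}:=\begin{cases}(1-\alpha_n)d_n+\varepsilon(\alpha_n-\alpha_{n+1}),&m\le n<M,\\(1-2/L)d_n,&M\le n<N.\end{cases}$$

For $\varepsilon=\Delta/(\alpha_m-\alpha_M)\le1$ we get $0\le d_n\le\Delta$ and $d_M\ge\delta/L$. Decrease $\varepsilon$ so that $d_M=\delta/L$. Then $\delta/(16L)\le d_n\le\delta/L$ for $M\le n\le N$.

Put $\sigma_n:=\sum_{j\le n}d_j\le1$ and $t_n:=\iota+\sigma_N-\sigma_n$. Thus $t_n\in[\iota,\iota+1]$ for all $n$, and $t_n\in[\iota,\iota+\delta]$ for $n\ge M$. Let $e_0:=1$ and

$$e_n:=\alpha_n(t_0+1)+(1-\alpha_n)t_{n-1}-t_n=\alpha_n(1+\sigma_{n-1})+d_n.$$

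Then

$$e_n-e_{n+1}=(\alpha_n-\alpha_{n+1})(1+\sigma_n)+(1-\alpha_n)d_n-d_{n+1}\ge0.$$

Since $\alpha_n\le1/L$ for $n\ge M$, we obtain more precisely

$$e_n-e_{n+1}\ge c\delta/L^2\quad(M\le n<N),\qquad e_n\ge d_N\ge c\delta/L\quad(n\le N).\tag{5.2}$$

*Step 2: the orbit.* Apply Proposition 4.2 to $\alpha_{M+1},\dots,\alpha_N$ with $E:=c_0\delta^{q'}$, where $c_0\le E_0$ is a small constant. Number the resulting vectors $w_M,\dots,w_N$, and put $w_n:=w_M$, $\nu_n:=\nu_M$ and $w_n^*:=0$ for $n<M$. Define

$$\nabla fy_n:=(t_n,\psi(w_n)),\qquad\nabla fu:=(t_0+1,\psi(w_M)).$$

Then $y_n^*=(e_n,w_n^*)$ and $y_n=(b_n,\lambda_nw_n)$, where $b_n=\Phi(t_n,\nu_n)$ and $\lambda_n=\Lambda(t_n,\nu_n)$. As $|t_n-t_{n-1}|\le1/L$ for $n>M$, the multipliers $\lambda_M,\dots,\lambda_N$ are admissible in Proposition 4.2.

The sequence $(b_n)$ is nonincreasing for $n\le M$. On the interior of $[\iota,\iota+\delta]$ we have $|t|^{p'-2}\ge\delta^{q'-2}$. So (5.1) and (4.2) give, for small $c_0$,

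$$b_n-b_{n+1}\ge c\delta^{q'-2}d_{n+1}-CE/L\ge c\delta^{q'-1}/L\qquad(M\le n<N).\tag{5.3}$$

*Step 3: monotonicity.* For $k<n$,

$$\langle y_n-y_k,y_n^*-y_k^*\rangle=(b_k-b_n)(e_k-e_n)+\langle\lambda_nw_n-\lambda_kw_k,w_n^*-w_k^*\rangle.$$

If $k\ge M$, then by (5.2), (5.3) and (4.3) this is at least $(c\delta^{q'}-CE)(n-k)^2/L^3$, which is nonnegative for small $c_0$. If $n\le M$, the first term is nonnegative and the second vanishes. If $k<M<n$, the second term is the same as for $k=M$, because $\langle w_M,w_n^*\rangle=0$, and the first term is at least as large as for $k=M$.

Let $z:=(b_N-1,0)$. By (4.2) and (4.3) we have $\lambda_n\langle w_n,w_n^*\rangle\ge-CE/L$. As $E\le c_0\delta$, it follows for small $c_0$ that

$$\langle y_n-z,y_n^*\rangle\ge e_n-CE/L\ge0.$$

So we have an orbit, and all its points have norm at most $C$.

*Step 4: the residuals.* By (4.4), $\|y_N-y_{N-1}\|\ge c\delta^{1/(q-1)}$ and $\|\nabla fy_N-\nabla fy_{N-1}\|\ge c\delta^\gamma$. Together with (3.4) and Lemma 5.1, this gives

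$$R_N(\alpha)\ge c\delta^{1/(q-1)}-C\alpha_N^{1/(q-1)},\qquad R_N^*(\alpha)\ge c\delta^\gamma-C\alpha_N.$$

By Lemma 5.2, the subtracted terms are at most constant multiples of $R_N(\alpha)$ and $R_N^*(\alpha)$, respectively. □

## 6. The exact rates

We can now prove the main result. We write $\asymp$ for equality up to positive factors which depend only on the model case and on $\theta$.

**Theorem 6.1.** *In each of the model cases (I)–(III), the following statements hold.*

1. *For every schedule, $R_n(\alpha)\to0$ if, and only if, $R_n^*(\alpha)\to0$, and this holds if, and only if, the schedule satisfies (S).*
2. *For $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, and all $n\ge1$,*
$$R_n(\alpha)\asymp n^{-\min\{\theta,1-\theta\}/(q-1)},\qquad R_n^*(\alpha)\asymp n^{-\min\{\theta,\gamma(1-\theta)\}}.$$
*In particular, $\inf_{n\geq1}R_n(\alpha)>0$ for $\alpha_n=1/(n+1)$.*
3. *No schedule improves on the best exponents in (2). That is, every schedule satisfies*
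$$\limsup_{n\to\infty}n^{1/(2(q-1))}R_n(\alpha)>0,\qquad\limsup_{n\to\infty}n^{\gamma/(1+\gamma)}R_n^*(\alpha)>0.$$
4. *For $N\ge2$, with the infima taken over all schedules,*
$$\inf_\alpha R_N(\alpha)\asymp\Big(\frac{\log N}N\Big)^{1/(q-1)},\qquad\inf_\alpha R_N^*(\alpha)\asymp\frac{\log N}N.$$

*Proof.* Suppose that $L:=\lfloor1/\alpha_m\rfloor\ge L_0$. Theorem 5.3 applies with $M=m+L$ and $N=m+2L$. Since $L\alpha_m\ge1/2$ and $(1-1/L)^L\ge1/4$, we have $\delta\ge\delta_m/8$ there. Hence

$$R_{m+2L}(\alpha)\ge c\,\delta_m^{1/(q-1)},\qquad R^*_{m+2L}(\alpha)\ge c\,\delta_m^\gamma.\tag{6.1}$$

(1) If either residual tends to $0$, then $\alpha_n\to0$ by Lemma 5.2, and then $\delta_n\to0$ by (6.1). Conversely, (S) implies $\Theta_n(q')\le\Theta_n(1)\to0$ by Lemma 3.3, and (3.3) applies.

(2) The upper bounds follow from (3.3) and Lemma 3.3. For large $N$ let $L:=\lfloor N^\theta/4\rfloor$, $M:=N-L$ and $m:=N-2L\ge N/2$. Then $\alpha_m\le1/L$ and $\alpha_m-\alpha_M\ge\theta L(N+1)^{-\theta-1}$. So $\delta\ge c\theta N^{\theta-1}$ in Theorem 5.3. That theorem and Lemma 5.2 give the lower bounds, with small $N$ covered by the lemma alone.

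(3) Suppose that $R_n^*(\alpha)=o(n^{-\theta})$ with $\theta=\gamma/(1+\gamma)$, or that $R_n(\alpha)^{q-1}=o(n^{-\theta})$ with $\theta=1/2$. In both cases, Lemma 5.2 and (6.1) give

$$\alpha_n=o(n^{-\theta}),\qquad\delta_n=o(n^{\theta-1}),$$

and so $\delta_n=o(1/(n\alpha_n))$. Let $m_i:=\ell^{(i)}(1)$. As $\delta_n\to0$, we have $1/\alpha_{m_{i+1}}-1/\alpha_{m_i}=o(m_{i+1}-m_i)$. Summing shows that $1/\alpha_{m_i}=o(m_i)$, that is, $m_{i+1}/m_i\to1$. Therefore, for large $i$,

$$\log\frac{\alpha_{m_i}}{\alpha_{m_{i+1}}}\le2\delta_{m_i}=o\Big(\frac{m_{i+1}-m_i}{m_i}\Big)=o\Big(\log\frac{m_{i+1}}{m_i}\Big).$$

Summing again gives $\log(1/\alpha_{m_i})=o(\log m_i)$, which contradicts $\alpha_n=o(n^{-\theta})$.

(4) By boundedness and by Lemma 5.2 with $m=0$, we may assume that $N$ is large. For the upper bounds take $\alpha_n=(q+s)(\log N)/N$ for $n\ge1$. Then $\Theta_N(q')=\pi_{0,N}\le N^{-q-s}$, and (3.3) applies.

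For the lower bounds let $L:=\lfloor10N/\log N\rfloor$ and $M:=N-L$. If $\alpha_M>1/L$, use Lemma 5.2 with $m=M$. Otherwise let $m<M$ be the largest index with $\alpha_m\ge2/L$. In Theorem 5.3 we then have $\Delta\ge1/N$ and

$$\delta\ge\frac LN\Big(1-\frac2L\Big)^N\ge N^{-1/2}.$$

As $\gamma\le1$, the resulting bounds are stronger than required. □

The failure of a uniform rate is also visible on single operators.

**Corollary 6.2.** *Let $X=\ell_p$ with $1<p<\infty$, $p\ne2$, and let $f=\|\cdot\|^p/p$, $r_n=1$ and $\alpha_n=1/(n+1)$. For every null sequence $(\varepsilon_n)$ of positive reals there are a maximally monotone $A$ with a zero and a point $u=x_0$ such that $\limsup_n\|x_n-\mathrm{Res}^f_1x_n\|/\varepsilon_n=\infty$.*

*Proof.* Choose $N_j\to\infty$ with $\varepsilon_{N_j}\le4^{-j}$. By Lemma 5.1, the proof of Theorem 6.1(2) gives finite-dimensional examples with residual at least $c$ at time $N_j$. Rescale the $j$-th example by $2^{-j}$ and place the examples on disjoint blocks of coordinates. The anchor, the zero and all iterates in the $j$-th block have norm $O(2^{-j})$, so their concatenations lie in $\ell_p$. As $\nabla f$ acts coordinatewise, the concatenated iterates are those of any maximally monotone extension of the direct sum of the operators. The residual at time $N_j$ is at least $c2^{-j}$. □

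*Remark 6.3.* The dimension of our examples grows with $N$, and the lower bounds use that the weights are nonincreasing and the step size is constant. We make no claim about lower bounds without these restrictions.

## 7. A linear rate with several anchors

The logarithm in Theorem 6.1(4) is due to the use of a single anchor. To see this, we carry over to Bregman resolvents the recursive regularization of Allen-Zhu [3]. It was used for minimax problems in [8], and we follow the accumulative form of Lan, Ouyang and Zhang [15].

Fix $S\in\mathbb N$. Let $\lambda_j:=2^{j-S}$ for $0\le j\le S$, and let $\omega_0:=\lambda_0$ and $\omega_j:=\lambda_j-\lambda_{j-1}$. Put $u_0:=u$. For $j=0,\dots,S$, obtain $u_{j+1}$ from $u_j$ by $\lceil2s/\lambda_j\rceil$ applications of the map

$$y\mapsto\mathrm{Res}^f_1\nabla f^*\Big((1-\lambda_j)\nabla fy+\sum_{i\le j}\omega_i\nabla fu_i\Big).$$

In total, this uses $N\le(4s+2)2^S$ evaluations of the resolvent.

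**Proposition 7.1.** *Let $f$ be as in Section 2.1 and satisfy the second inequality in (2.4) on bounded sets for some $s\geq2$. Let $z_*\in A^{-1}0$ and let $K>0$ bound $\|z_*\|$ and $D_f(z_*,u)$. Then the last evaluation $y=\mathrm{Res}^f_1x$ satisfies $\|\nabla fx-\nabla fy\|\le C/N$, where $C$ depends only on $f$, $s$ and $K$.*

*Proof.* Let $A_{-1}:=A$ and $z_{-1}:=z_*$. For $j\ge0$, the monotone operator $A_j:=A+\sum_{i\le j}\omega_i(\nabla f-\nabla fu_i)$ has the zero

$$z_j:=\mathrm{Res}^f_{1/\lambda_j}\nabla f^*\Big(\lambda_j^{-1}\sum_{i\le j}\omega_i\nabla fu_i\Big).$$

By (2.2) and (2.3), all points involved have norm at most $o(K,K)$. Lemma 3.1 with $\alpha=\lambda=\lambda_j$ and $r=1$ gives $D_f(z_j,u_{j+1})\le4^{-s}D_f(z_j,u_j)$. Since $\omega_j(\nabla fu_j-\nabla fz_j)\in A_{j-1}z_j$, monotonicity and (2.1) give

$$D_f(z_{j-1},z_j)+D_f(z_j,u_j)\le D_f(z_{j-1},u_j).$$

By induction, the right-hand side is at most $4^{-sj}K$. So (2.4) and the triangle inequality yield $\|\nabla fu_j-\nabla fz_S\|\le C4^{-j}$. As $\lambda_S=1$, we have $y=z_S$ and

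$$\|\nabla fx-\nabla fy\|=\Big\|\sum_{j\le S}\omega_j(\nabla fu_j-\nabla fz_S)\Big\|\le C\sum_{j\le S}2^{j-S}4^{-j}\le2C2^{-S}.\qquad\square$$

## Appendix

*Proof of Proposition 4.2.* We shall choose a large $t_*\ge4$ and a small $E_0\le1$, and then put $L_0:=(4t_*)^4$. Constants implied by $O$ and $\asymp$ depend only on $\psi$ and $K$, and not on $t_*$. Constants marked with a star may also depend on $t_*$.

**Step 1: the time change.** Let $T:=L^{1/4}$. For $0<\tau\le T-1$ define

$$v(\tau):=\frac{\tau^2}{T^2(T-\tau)^2},\qquad\beta(\tau):=\frac{v'(\tau)}{v(\tau)}=\frac2\tau+\frac2{T-\tau},\qquad\kappa:=\beta^{3/2}.$$

These are the speed, its logarithmic derivative and the damping rate. The function $v$ is increasing, with $v\le1$ and $v(\tau)<\tau$. From $v/\beta^2=\tau^4/(4T^4)$ and $v\beta^2=4/(T-\tau)^4$ we get the first two of the estimates

$$v\le\beta^2,\qquad\frac1L\le v\beta^2,\qquad\beta^{(i)}=O(\beta^{i+1})\ \ (i\le3),\qquad\int_1^{T-1}\kappa=O(1),\tag{A.1}$$

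and the other two are immediate. Also $\beta\le4/t_*$ on $[t_*,T-t_*]$, while $v,v'=O_*(1/L)$ on $(0,t_*+2]$.

Define $\tau_L:=T-t_*$ and $\tau_{n-1}:=\tau_n-v(\tau_n)$ for $n=L,\dots,0$. For a function of $\tau$, a subscript $n$ denotes evaluation at $\tau_n$. We have $1/\tau_{n-1}-1/\tau_n\ge v_n/\tau_n^2\ge1/L$. Hence $(L-n)/L\le1/\tau_n$, and in particular $\tau_0\le1$. The products $\Pi_n:=\prod_{j=n+1}^L(1-\alpha_j)^{-1}$ therefore satisfy

$$1\le\Pi_n\le4,\qquad\Pi_n=(1-\alpha_n)\Pi_{n-1},\qquad\Pi_n=1+O(\beta_n).\tag{A.2}$$

**Step 2: the vectors.** Let $g(t):=(1+t^2)^{(p'-2)/2}$. On $[1,T-1]$ define

$$a(\tau):=\sqrt E\exp\Big(-\int_1^\tau\kappa\Big),\qquad\widehat a:=\big(\beta a^2g(a)\big)^{1/p'}.$$

By (A.1), $a\asymp\sqrt E$ and $\widehat a\asymp(\beta E)^{1/p'}$. Moreover, $a^{(i)}/a$ and $\widehat a^{(i)}/\widehat a$ are $O(\beta)$ for $i=1,2,3$.

Fix $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, all of whose positive powers are smooth. Extend $\chi a$ and $\chi\widehat a$ by zero to the left, and put

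$$Q_n:=\Pi_n(\chi a)_n,\qquad\widehat Q_n:=\Pi_n(\chi\widehat a)_n.$$

Adjoin to $H$ an orthogonal unit vector $e$. Let $G:\mathbb Re\oplus H\to L^p(\Omega_1)$ be an isonormal Gaussian process, multiplied by a constant so that $\int\varphi(Gh)=\|h\|^p/p$. The linear map $G$ is a multiple of an isometry, and differentiation gives

$$\langle Gh',\psi(Gh)\rangle=\|h\|^{p-2}\langle h',h\rangle.$$

On the disjoint union $\Omega$ of $\Omega_1$ and $\Omega_2$, define

$$w_n:=\Big(G\big(g(Q_n)(e+Q_nV_n)\big),\ \widehat Q_n^{\,p'-1}U_n\Big).$$

In particular, $w_0=(Ge,0)$. By the choice of $g$, the first component of $\psi(w_n)$ acts on $Gh'$ as $\langle h',e+Q_nV_n\rangle$. The second component is $\widehat Q_n\psi(U_n)$, which acts on every $U(\tau)$ as $\widehat Q_nU_n^\sharp$ does. In $w_n^*$ the multiples of $e$ cancel. So by (A.2), the two components of $w_n^*$ act on the vectors $w_j$ as

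$$F_n:=\Pi_n\big[(\chi aV)_{n-1}-(\chi aV)_n\big],\qquad\widehat F_n:=\Pi_n\big[(\chi\widehat aU^\sharp)_{n-1}-(\chi\widehat aU^\sharp)_n\big]$$

do, also for $n=0$. This shows that $\langle w_0,w_n^*\rangle=0$. With $P_n:=\lambda_ng(Q_n)Q_n$ and $\widehat P_n:=\lambda_n\widehat Q_n^{\,p'-1}$, the left-hand side of (4.3) equals $\mathcal M+\widehat{\mathcal M}$, where

$$\mathcal M:=\langle P_nV_n-P_mV_m,F_n-F_m\rangle,\qquad\widehat{\mathcal M}:=\langle\widehat P_nU_n-\widehat P_mU_m,\widehat F_n-\widehat F_m\rangle.$$

**Step 3: proof of (4.2).** We have

$$\nu_n=(1+Q_n^2)^{p'/2}+\widehat\Gamma(0)\widehat Q_n^{\,p'}\in[1,1+O(E)],$$

so $\nu_n\le2$ for small $E_0$. Suppose that $\tau_{n-1}\ge2$. By (A.1) and (A.2), from $n-1$ to $n$ the first summand decreases by an amount $\asymp E\kappa_nv_n$, while the second changes by $O(E\beta_n^2v_n)$. Hence

$$|\nu_n-\nu_{n-1}|=O(E\kappa_nv_n)\qquad(\tau_{n-1}\ge2),\tag{A.3}$$

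and $\nu_n\le\nu_{n-1}$ whenever $\tau_n>t_*$, provided that $t_*$ is large. If $\tau_n\le t_*$, then $v_n=O_*(1/L)$ gives $|\nu_n-\nu_{n-1}|=O_*(E/L)$. This proves (4.2).

**Step 4: proof of (4.3).** Fix $m<n$ and let $h:=\tau_n-\tau_m$.

*Case 1: $\tau_n\le t_*$.* For $j\le n$, the increments of $\tau_j$, $\Pi_j$ and $\lambda_j$ are $O_*(1/L)$. So the increments of $P_jV_j$ are $O_*(E^{1/2}/L)$, and those of $\widehat P_jU_j$ are $O_*(E^{1/p}/L)$. On $(0,t_*]$, the function

$$\tau\mapsto(\chi aV)(\tau-v(\tau))-(\chi aV)(\tau)$$

and its derivative are $O_*(E^{1/2}/L)$. Hence the increments of $F_j$ are $O_*(E^{1/2}/L^2)$. In the same way, those of $\widehat F_j$ are $O_*(E^{1/p'}/L^2)$. It follows that $|\mathcal M|+|\widehat{\mathcal M}|=O_*(E(n-m)^2/L^3)$.

For the other two cases we use Taylor's formula. For $\tau\in[3,T-1]$ put

$$Z(\tau):=\frac{v(\tau)}{a(\tau)}\int_0^1(1-t)(aV)''(\tau-tv(\tau))\,dt,$$

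$$\widehat Z(\tau):=-\frac{\widehat a'(\tau)}{\widehat a(\tau)}U^\sharp(\tau)+\frac{v(\tau)}{\widehat a(\tau)}\int_0^1(1-t)(\widehat aU^\sharp)''(\tau-tv(\tau))\,dt.$$

By (A.1), $Z,Z'=O(\beta^2)$ and $\widehat Z,\widehat Z'=O(\beta)$. For $\tau_j\ge3$ we have

$$F_j=Q_jv_j(\kappa_jV_j-V_j'+Z_j),\qquad\widehat F_j=\widehat Q_jv_j\big(-(U^\sharp)'_j+\widehat Z_j\big).\tag{A.4}$$

For the same $j$, the definition of $\widehat a$ and (A.2) give

$$P_jQ_j\asymp E,\qquad\widehat P_j\widehat Q_j=\beta_j(1+O(\beta_j))P_jQ_j.\tag{A.5}$$

*Case 2: $\tau_n>t_*$ and $h\le\beta_n^{-1/2}$.* We show that $\mathcal M+\widehat{\mathcal M}\ge0$. Put $\bar h:=\min\{1,h\}$ and $\epsilon:=\beta_n^{1/2}+E$, so that $\beta_n^2+E\kappa_n=\epsilon\kappa_n$. For large $t_*$ we have $\tau_m\ge\tau_n-\sqrt{\tau_n}\ge3$. Since $(1/\beta)'=O(1)$, we also have $\beta=\beta_n(1+O(\beta_nh))$ on $[\tau_m,\tau_n]$. Consequently,

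$$\frac{v_m}{v_n}=1-\beta_nh+O(\beta_n^2h^2),\qquad\frac{n-m}L\le\sum_{j=m+1}^nv_j\beta_j^2=O(\beta_n^2h).$$

With (A.3) and the assumption on the multipliers, this yields

$$\frac{Q_m}{Q_n}=1+O(\kappa_nh),\qquad\frac{\lambda_m}{\lambda_n}=1+O(\epsilon\kappa_nh),\qquad\frac{g(Q_m)}{g(Q_n)}=1+O(E\kappa_nh).$$

Put $x:=P_m/P_n$, $y:=Q_mv_m/(Q_nv_n)$ and $z:=y\kappa_m/\kappa_n$. Then $x=1+O(\kappa_nh)$ and $y,z=1+O(\beta_nh)$. The ratio $Q_m/Q_n$ cancels in $y/x$, and therefore

$$x-y=\beta_nh+O(\beta_n^2h^2+\epsilon\kappa_nh).\tag{A.6}$$

By (A.4) and Lemma 4.1(1),

$$\frac{\mathcal M}{P_nQ_nv_n}=(x-y)\Gamma'(h)+\kappa_n\big[(x+z)(1-\Gamma(h))+(1-x)(1-z)\big]+\langle V_n-xV_m,Z_n-yZ_m\rangle.$$

We estimate the three terms in turn.

- Since $\Gamma$ is Schwartz with $\Gamma'(0)=0$, we have $(h+h^2)\Gamma'(h)=O(\bar h^2)$. By (A.6), the first term is $\beta_nh\Gamma'(h)+O(\epsilon\kappa_n\bar h^2)$.
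- For large $t_*$ we have $x+z\ge1$. Also $(1-x)(1-z)=O(\kappa_n\beta_nh^2)=O(\kappa_n\bar h^2)$. So the second term is at least $(c_1-O(\kappa_n))\kappa_n\bar h^2$.
- The two vectors in the third term have norms $O(\bar h)$ and $O(\beta_n^2\bar h)$.

Altogether,

$$\frac{\mathcal M}{P_nQ_nv_n}\ge\beta_nh\Gamma'(h)+(c_1-O(\epsilon))\kappa_n\bar h^2.\tag{A.7}$$

Similarly, $\widehat x:=\widehat P_m/\widehat P_n$ and $\widehat y:=\widehat Q_mv_m/(\widehat Q_nv_n)$ are $1+O(\beta_nh)$. By (A.4) and Lemma 4.1(2),(3),

$$\frac{\widehat{\mathcal M}}{\widehat P_n\widehat Q_nv_n}=\widehat x\,\widehat\Gamma'(h)+\widehat y\,\widehat\Gamma'(-h)+\langle U_n-\widehat xU_m,\widehat Z_n-\widehat y\widehat Z_m\rangle=-h\Gamma'(h)+O(\beta_n\bar h^2).$$

By (A.5), this means that $\widehat{\mathcal M}/(P_nQ_nv_n)=-\beta_nh\Gamma'(h)+O(\beta_n^2\bar h^2)$. Adding (A.7), the leading terms cancel and we obtain

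$$\mathcal M+\widehat{\mathcal M}\ge P_nQ_nv_n\,(c_1-O(\epsilon))\,\kappa_n\bar h^2.$$

As $\epsilon\le2t_*^{-1/2}+E_0$, this is nonnegative for large $t_*$ and small $E_0$.

*Case 3: $\tau_n>t_*$ and $h>\beta_n^{-1/2}$.* For large $t_*$ and every $j$ with $\tau_j>t_*$, (A.4) and (A.5) give

$$\lambda_j\langle w_j,w_j^*\rangle=P_jQ_jv_j(\kappa_j+O(\beta_j^2))\asymp Ev_j\kappa_j.$$

To estimate the mixed terms, write $F_j=-\Pi_j\int_{\tau_{j-1}}^{\tau_j}(\chi aV)'$, and likewise for $\widehat F_j$. The rapid decay of $\Gamma$, $\widehat\Gamma$ and their derivatives, together with $v_m\le v_n$, gives

$$|\langle w_m,w_n^*\rangle|+|\langle w_n,w_m^*\rangle|=O(Ev_nh^{-4})=O(Ev_n\beta_n^2).$$

For large $t_*$ these terms are absorbed by $\lambda_n\langle w_n,w_n^*\rangle$, so that

$$\mathcal M+\widehat{\mathcal M}\ge\lambda_m\langle w_m,w_m^*\rangle.$$

If $\tau_m>t_*$, the right-hand side is positive. Otherwise it is $O_*(E/L)$. In that case, since $h\ge1$, the steps from $m$ to $n$ cross the interval $[\tau_m,\tau_m+1]$, and each step meeting this interval has length $O_*(1/L)$. So $n-m\ge c_*L$, and (4.3) follows again.

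This fixes $t_*$ and $E_0$ and completes the proof of (4.3).

**Step 5: proof of (4.4).** The last step $v_L$ lies in the compact interval $[1/(4t_*^2),1/t_*^2]$. As $\beta_L\ge2/t_*$, we have

$$P_L,Q_L\ge c_*E^{1/2},\qquad\widehat P_L\ge c_*E^{1/p},\qquad\widehat Q_L\ge c_*E^{1/p'}.$$

Consider the three curves $V$ in $H$, $U$ in $L^p$ and $\psi(U)$ in $L^{p'}$. For each of them, the values at $\tau$ and $\tau-h$, $h\neq0$, are distinct and have the same norm. So the first value has positive distance from the ray through the second. This distance does not depend on $\tau$ and is continuous in $h$. It is therefore at least $c_*$ for $h=v_L$.

Apply this to the two components of $w_L$ and $w_{L-1}$, and estimate the dual norm of the first component by its restriction to $G(H)$. We obtain

$$\|\lambda_Lw_L-\lambda_{L-1}w_{L-1}\|_p\ge c_*\max\{E^{1/2},E^{1/p}\}=c_*E^{1/q},$$

$$\|\psi(w_L)-\psi(w_{L-1})\|_{p'}\ge c_*\max\{E^{1/2},E^{1/p'}\}=c_*E^{1/s}.\qquad\square$$
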